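# The Limits of Targeting in Diameter-Based Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diameter-based active learning lets a user express a scientific goal as a distance between models. We ask how far that distance can steer the queries. For smooth models with a finite pool, we determine the exact asymptotic label complexity of rules that weight posterior disagreement by the distance. With Gaussian noise and squared error, the PDBAL algorithm saves less than a factor of two over ignoring the distance, although the available saving can equal the dimension. No other disagreement kernel reaches a factor of three, and both constants are sharp. We also prove a finite-sample obstruction for arbitrary target distances in linear regression, and show that on a fixed pool PDBAL is almost surely inconsistent in logistic and Poisson regression. Finally, we show that a signed weighting of the same posterior draws comes arbitrarily close to the best design for the target.

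## 1 Introduction

A model of an experiment usually has more parameters than the experimenter cares about. When measurements are costly, few of them should go to parameters that have no bearing on the question at hand.

Diameter-based active learning offers a general way to state that question. The user supplies a distance that is small when two models agree on what matters, and the learner favors queries on which distant models disagree. Tosh, Tec and Tansey (2022) extended this approach to probabilistic models with the PDBAL algorithm. Their motivating example is linear regression in $D$ dimensions, where $k$ coefficients of interest can be learned from $O(k)$ queries. However, the strategy that achieves this is built by hand, and their general bound for PDBAL depends on the dimension of the whole model.

Here we ask how many queries the distance saves, compared with the same rule run without it. The answer is a constant factor that does not grow with the dimension. The queries converge to the design that maximizes

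$$\log\det(\text{information matrix})+\gamma\log(\text{precision of the target}),$$

with $\gamma=1$ for PDBAL under Gaussian noise and squared error. In effect, the user's goal counts as one more parameter alongside the $D$ already present.

For instance, suppose that each query measures one coordinate and only the first coordinate matters. Under squared error, the rules we study behave as follows.

| Rule | Limiting share of queries on the target |
|---|---|
| Untargeted | $1/D$ |
| PDBAL | $2/(D+1)$ |
| Best diameter-weighted rule | $3/(D+2)$ |
| Contrast rule of Section 3 (Hellinger kernel) | $(1+2\beta)/(D+2\beta)$, for any chosen $\beta\ge 0$ |

We prove that no smooth model, pool or target gives a larger gain over the untargeted rule than this example does.

Two further results concern PDBAL itself. In a Bayesian version of its motivating example, it needs more than $D-k$ queries to reach a small constant error. In logistic and Poisson regression, the shape of the noise overrides the distance, and the posterior fails to concentrate.

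### 1.1 Related work

**Diameter-based active learning.** Splitting pairs of distant hypotheses goes back to Dasgupta (2005). Golovin, Krause and Ray (2010) cut weighted edges between hypotheses, and Tosh and Dasgupta (2017) and Tosh and Hsu (2020) developed the average diameter. These works, like Tosh et al. (2022), bound label complexity up to a factor of the dimension or log-size of the class. That is the factor targeting hopes to save, so their bounds leave our question open.

Chen, Hassani and Krause (2017) observed that likelihood-weighted edges can favor pure noise, and subtracted an offset for uninformative tests. Our contrast rule also subtracts an offset, in order to discount informative tests that are irrelevant.

**Asymptotics of greedy design.** Wynn (1970) showed that greedy variance sampling converges to the D-optimal design. Paninski (2005) and Kujala (2016) obtained such results for information gain, and we borrow Kujala's device of working on a density-one set of rounds.

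Rules that compute Fisher information explicitly can reach optimal designs (Chaudhuri et al., 2015; Freise, Gaffke and Schwabe, 2021; Li and Zhao, 2024). There the design criterion is an input. Here it must be identified, and the rules see only posterior draws, likelihoods and distances.

**Compound designs.** Weighted combinations of design criteria are classical (Läuter, 1974; Atkinson and Bogacka, 1997). So is deriving efficiency bounds from first-order optimality, as we do in Theorem 2 (Kiefer and Wolfowitz, 1960; Atwood, 1969; Pukelsheim, 1993).

## 2 Setting

A parameter $\theta^\star$ is drawn from a prior $\pi$ on $\Theta\subseteq\mathbb R^D$, where $D\ge2$. Querying $x\in\mathcal X$ returns a fresh response from $P_{\theta^\star}(\cdot\,;x)$, and points may be queried repeatedly. Let $\pi_t$ be the posterior after $t$ queries, of which $n_x(t)$ were at $x$.

A *risk-aligned distance* is a symmetric function $d:\Theta^2\to[0,1]$ that vanishes on the diagonal. The average diameter and the label complexity are

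$$\operatorname{avg}(\pi_t)=\mathbb E_{\theta,\theta'\sim\pi_t}\,d(\theta,\theta'),\qquad T(\epsilon)=\min\{t:\operatorname{avg}(\pi_t)\le\epsilon\}.$$

Our asymptotic results use two assumptions.

**Assumption 1.** The pool $\mathcal X$ is finite. The set $\Theta$ is compact and convex with nonempty interior, and $\pi$ has a positive continuous density on it. The likelihood is a nondegenerate exponential family,

$$P_\theta(y;x)=h(y)\exp\big(\eta_x(\theta)y-A(\eta_x(\theta))\big).$$

Each $\eta_x$ is real-analytic near $\Theta$ and maps $\Theta$ into a compact interval $J$ interior to the natural parameter space. The map $\eta=(\eta_x)_{x\in\mathcal X}$ is injective on $\Theta$, with Jacobian of rank $D$ everywhere.

**Assumption 2.** The distance is $d(\theta,\theta')=\|\psi(\theta)-\psi(\theta')\|^p$, where $p\ge1$, $\|\cdot\|$ is any norm, and the vector-valued target $\psi$ is nonconstant and real-analytic near $\Theta$.

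These cover linear and nonlinear regression with Gaussian, Bernoulli or Poisson responses. By *Gaussian noise* we mean a fixed known variance, rescaled to one.

## 3 Diameter-weighted rules

Let $\theta_1,\theta_2,\ldots$ be independent draws from $\pi_t$, and let $H_\theta(x)$ be the entropy of $P_\theta(\cdot\,;x)$. PDBAL queries a minimizer of

$$s_t(x)=\mathbb E\Big[d(\theta_1,\theta_2)\,e^{2H_{\theta_3}(x)}\int P_{\theta_1}(y;x)P_{\theta_2}(y;x)P_{\theta_3}(y;x)\,dy\Big],$$

with a sum in place of the integral for discrete responses. We assume that all scores are computed exactly.

We place this rule in a larger family. A *disagreement kernel* is a continuous function $K:J^r\to[0,\infty)$, with $r\ge2$, that vanishes exactly on the diagonal and is locally quadratic. That is, for some positive semidefinite $Q$ whose null space is spanned by $\mathbf 1$,

$$K(u)/(u^\top Qu)\to A''(a)\quad\text{as }u\to a\mathbf 1\text{ from off the diagonal}.$$

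Its *pair share* is

$$q=\frac{Q_{11}-2Q_{12}+Q_{22}}{2\operatorname{tr}Q}\in(0,1].$$

Write $K_x=K(\eta_x(\theta_1),\ldots,\eta_x(\theta_r))$ and define

$$G_t(x)=\frac{\mathbb E[d(\theta_1,\theta_2)K_x]}{\operatorname{avg}(\pi_t)},\qquad U_t(x)=\mathbb E[K_x].$$

The *diameter-weighted rule* queries a maximizer of $G_t$.

**Proposition 1.** *With Gaussian noise, $s_t(x)=\frac{e}{\sqrt3}\operatorname{avg}(\pi_t)(1-G_t(x))$ for the kernel*

$$K(u)=1-\exp\Big(-\tfrac12\sum_{i=1}^3(u_i-\bar u)^2\Big),$$

*where $\bar u$ is the mean of the $u_i$. Thus PDBAL is a diameter-weighted rule with $q=1/2$. For every family in Assumption 1, the Hellinger kernel*

$$K(u)=1-\exp\Big(A\big(\tfrac{u_1+u_2}2\big)-\tfrac{A(u_1)+A(u_2)}2\Big)$$

*is a disagreement kernel with $q=1$.*

**Signed weights.** Suppose that $\eta_x(\theta)$ is independent of the target under $\pi_t$. Then $G_t(x)=U_t(x)$, so the query keeps its full untargeted score. This suggests amplifying the difference $G_t-U_t$.

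> **Algorithm 1: Contrast selection, with parameter $\beta\ge0$**
>
> 1. If $n_x(t)<t^{0.9}$ for some $x$, query a least-queried point.
> 2. Otherwise, query a maximizer of
> $$U_t(x)+\beta\big(G_t(x)-U_t(x)\big)=\mathbb E\Big[\Big(1-\beta+\beta\,\frac{d(\theta_1,\theta_2)}{\operatorname{avg}(\pi_t)}\Big)K_x\Big].$$

We call the case $\beta=0$ the *untargeted rule*. It is a form of query by committee (Seung, Opper and Sompolinsky, 1992). When $\beta>1$, disagreement between models that agree on the target counts against a query.

Proofs of all results appear in the appendices.

## 4 Theory

### 4.1 Terminology

Put $f_x=\sqrt{A''(\eta_x(\theta^\star))}\,\nabla\eta_x(\theta^\star)$. The Fisher information of the first $t$ queries is $\Lambda_t=\sum_{s\le t}f_{x_s}f_{x_s}^\top$. Let $\mathcal M$ be the set of positive definite matrices in the convex hull of $\{f_xf_x^\top\}_{x\in\mathcal X}$.

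Let $L$ be the Jacobian of $\psi$ at $\theta^\star$, which is almost surely nonzero. For $M\succ0$ and independent $Z,Z'\sim\mathcal N(0,M^{-1})$, define the local risk and the *target precision* by

$$R(M)=\mathbb E\|L(Z-Z')\|^p,\qquad \phi(M)=R(M)^{-2/p}.$$

The best precision offered by any design is $\phi^\star=\sup_{\mathcal M}\phi$.

**Lemma 1.** *The function $\phi$ is smooth, concave, homogeneous of degree one, and nondecreasing in the Loewner order. Its logarithmic gradient $W(M)=\nabla\log\phi(M)$ satisfies $W(M)\succeq0$, $\operatorname{tr}(W(M)M)=1$, and*

$$\frac{\mathbb E[\|LZ\|^p\,ZZ^\top]}{\mathbb E\|LZ\|^p}=M^{-1}+pW(M).\tag{1}$$

*For each $\gamma\ge0$, the criterion $\Phi_\gamma=\log\det+\gamma\log\phi$ has a unique maximizer $M_\gamma$ on $\mathcal M$.*

In particular, $M_0$ is the D-optimal information matrix, which does not depend on the target.

### 4.2 Exact label complexity

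**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix a disagreement kernel. Set $\gamma=pq$ for the diameter-weighted rule and $\gamma=\beta pq$ for Algorithm 1. Then, almost surely,*

$$\frac{\Lambda_t}{t}\to M_\gamma\qquad\text{and}\qquad \lim_{\epsilon\to0}\epsilon^{2/p}\,T(\epsilon)=\frac1{\phi(M_\gamma)}.$$

The proof has two parts.

1. We show that the posterior becomes locally Gaussian, and that on most rounds its remote modes contribute little to the chosen query's score. For the diameter-weighted rule, this must be derived without forced exploration.
2. We use (1) to identify the local score with $f_x^\top\nabla\Phi_\gamma(\Lambda_t)f_x$, so that the rule is a perturbed Wynn iteration for $\Phi_\gamma$.

Theorem 1 turns ratios of label complexities into ratios of target precisions. We can bound these sharply.

**Theorem 2.** *For every $\gamma\ge0$, we have $M_\gamma\preceq\frac{(1+\gamma)D}{D+\gamma}M_0$. Moreover,*

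$$1\le\frac{\phi(M_\gamma)}{\phi(M_0)}\le\frac{(1+\gamma)D}{D+\gamma}\qquad\text{and}\qquad\frac{\phi^\star}{\phi(M_\gamma)}\le\frac{D+\gamma}{1+\gamma}.$$

*Both upper bounds are equalities in Gaussian linear regression with pool $\{e_1,\ldots,e_D\}$ and the first coordinate as target.*

Substituting the values of $\gamma$ answers our question.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold almost surely as $\epsilon\to0$.*

- *Every diameter-weighted rule saves a factor between $1$ and $1+p$ over the untargeted rule.*
- *With Gaussian noise and $p=2$, PDBAL saves at most a factor $2D/(D+1)$. It can use $(D+1)/2$ times the $\epsilon^{-1}/\phi^\star$ queries that the best design requires.*
- *For $\alpha>0$, Algorithm 1 with the Hellinger kernel and $\beta=D/(\alpha p)$ has $T(\epsilon)\le(1+\alpha+o(1))\,\epsilon^{-2/p}/\phi^\star$.*

The upper bound of Tosh et al. (2022) assumes that every query satisfies $s_t(x)\le(1-\rho)\operatorname{avg}(\pi_t)$. Our proof shows that $\max_xG_t(x)\to0$ on a density-one set of rounds. Since $e/\sqrt3>1$, that hypothesis eventually fails in the Gaussian models considered here.

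### 4.3 Lower bounds

We next consider small budgets and arbitrary distances. In the *spherical example*, $\theta^\star\sim\mathcal N(0,I_D)$, every unit vector $x$ may be queried, and $y\sim\mathcal N(\langle x,\theta^\star\rangle,1)$. A set $S$ of $k$ coordinates is of interest.

**Theorem 3.** *Run PDBAL in the spherical example with any risk-aligned distance that depends only on the coordinates in $S$. Let $\epsilon\in(0,1]$ and $\ell=2+8\log(4/\epsilon)$. If $T\le D-k$ and $\operatorname{avg}(\pi_t)\ge\epsilon$ for all $t<T$, then*

$$\frac1k\operatorname{tr}\operatorname{Cov}_{\pi_T}(\theta_S)\ \ge\ \frac1{2\ell\log\ell}.$$

This includes distances based on signs or rankings of the coordinates in $S$.

For a concrete consequence, take $d(\theta,\theta')=\frac1k\sum_{i\in S}\min\{1,(\theta^{(i)}-\theta'^{(i)})^2\}$. Posterior variances are at most one, so the average diameter is at least an absolute constant times the left side above. By induction on $T$, PDBAL has $T(\epsilon)>D-k$ for all $\epsilon$ below an absolute constant. Querying the target coordinates directly needs only $k\lceil2/\epsilon\rceil$ queries.

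The next result shows that Theorem 3 is tight up to a factor $O(\log\ell)$, and that signed weights avoid the obstruction.

**Proposition 2.** *Consider the spherical example with $S=\{1\}$, in any dimension.*

1. *With $d=\mathbf 1[|\theta^{(1)}-\theta'^{(1)}|>2]$, PDBAL always queries $\pm e_1$. After $T$ queries the target variance is $1/(T+1)$ and $\log(1/\operatorname{avg}(\pi_T))=(1+o(1))T$.*
2. *With $d=(\theta^{(1)}-\theta'^{(1)})^2$, the Hellinger kernel and $\beta>2T+1$, Step 2 of Algorithm 1, run alone, queries $\pm e_1$ in each of the first $T$ rounds.*

Finally, outside the Gaussian family PDBAL need not be a diameter-weighted rule, and it can stop learning altogether.

**Theorem 4.** *Suppose Assumption 1 holds with $\eta_x(\theta)=\langle x,\theta\rangle$ and Bernoulli or Poisson responses. Let $d=\|L(\theta-\theta')\|^p$ with $L\ne0$ and $p\ge1$. Almost surely, the points that PDBAL queries infinitely often do not span $\mathbb R^D$. If no proper subspace spanned by pool points contains all rows of $L$, then almost surely $\liminf_t\operatorname{avg}(\pi_t)>0$.*

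The last condition holds for Euclidean distance and for almost every linear target. Theorem 1 shows that the Hellinger kernel is consistent on all of these instances.

## 5 Discussion

Weighting disagreement by a smooth distance never hurts asymptotically, but its benefit is limited by the exponent $p$. One could replace the distance by a high power of itself, at a cost in Monte Carlo variance. For a scalar Gaussian target, the weight $d/\operatorname{avg}$ has second moment $\Theta(2^p)$. The signed weight with $p=2$ has second moment $1+2\beta^2$. Similarly, the threshold in Proposition 2 succeeds by placing all weight on exponentially rare pairs.

**Limitations.** Theorems 1 and 4 concern a fixed finite pool with repeated queries and a well-specified prior. They do not cover the experiments of Tosh et al. (2022), whose simulations draw a fresh pool each round. Theorem 1 gives no rate of convergence, and discontinuous distances are treated only in the spherical example. We have not analyzed Monte Carlo error in the scores or tested Algorithm 1 empirically.

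## Appendix A: Proofs from Section 3

### A.1 Proof of Proposition 1

We have $\sum_i(y-u_i)^2=3(y-\bar u)^2+\sum_i(u_i-\bar u)^2$. The product of three unit-variance Gaussian densities therefore integrates to

$$(2\pi\sqrt3)^{-1}\exp\Big(-\tfrac12\sum_i(u_i-\bar u)^2\Big).$$

Multiplying by $e^{2H}=2\pi e$ gives the formula for $s_t$. Here $Q=\frac12(I-\frac13\mathbf 1\mathbf 1^\top)$, so $q=1/2$. The constant in the exponent differs from the one printed in Proposition 1 of Tosh et al. (2022), but $q$ does not depend on it.

The Hellinger kernel is positive off the diagonal because $A$ is strictly convex. Near $a\mathbf 1$, Taylor's theorem gives $K(u)\sim A''(a)(u_1-u_2)^2/8$, so $q=1$. ∎

## Appendix B: Proofs from Section 4

We use two standard facts. First, a nonzero real-analytic function on a connected open set has a Lebesgue-null zero set. Second, for every log-concave random vector $X$, every seminorm and every $p\ge1$,

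$$\mathbb E\|X\|^{2p}\le C_p\,(\mathbb E\|X\|^p)^2,\tag{2}$$

where $C_p$ depends only on $p$ (Borell, 1974). We write $|\cdot|$ for the Euclidean norm.

### B.1 Proof of Lemma 1

Homogeneity is immediate. Increasing a Gaussian covariance amounts to adding independent centered noise, so Jensen's inequality gives monotonicity.

Given $M,M'\succ0$, choose an invertible $B$ such that $\Delta=B^\top MB$ and $\Delta'=B^\top M'B$ are diagonal. For a standard Gaussian $\zeta$, we have $B\Delta^{-1/2}\zeta\sim\mathcal N(0,M^{-1})$. For $s\in[0,1]$, entrywise,

$$(s\Delta+(1-s)\Delta')^{-1/2}\le s\Delta^{-1/2}+(1-s)\Delta'^{-1/2}.$$

Monotonicity and Minkowski's inequality now show that $R^{1/p}$ is convex. Hence $\{\phi\ge1\}$ is convex. A positive, degree-one homogeneous function with this property is concave.

Smoothness and (1) follow by differentiating

$$R(M)=\text{const}\cdot\sqrt{\det M}\int\|Lz\|^pe^{-z^\top Mz/2}\,dz.\tag{3}$$

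Monotonicity gives $W\succeq0$, and Euler's identity gives $\operatorname{tr}(WM)=1$.

Finally, $\phi$ is bounded above on $\mathcal M$, so $\Phi_\gamma\to-\infty$ at singular limit points. A maximizer therefore exists, and it is unique by strict concavity of $\log\det$. ∎

### B.2 Proof of Theorem 1

Rescale $K$ so that $\operatorname{tr}Q=1$. By compactness, $K(u)$ is within constant factors of $u^\top Qu$, and $|\eta(\theta)-\eta(\theta')|$ is within constant factors of $|\theta-\theta'|$.

Write $n_x=n_x(t)$, and let $\xi_x$ be the sum of the residuals $y-A'(\eta_x(\theta^\star))$ observed at $x$. The following hold almost surely.

- The point $\theta^\star$ is interior to $\Theta$, and $L\ne0$.
- If $F\subseteq\mathcal X$ and $\{\nabla\eta_x\}_{x\in F}$ spans $\mathbb R^D$ at some point of $\Theta$, then it spans at $\theta^\star$. This follows from analyticity of the minors.
- For all large $t$ and all $x$, $|\xi_x|\le\sqrt{n_x\log t}$. This follows from the law of the iterated logarithm for each point's response sequence.

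Fix such a sample path. Constants $c,C>0$ may depend on it, but not on $t$. We call a quantity *negligible* if it decays faster than every power of $t$.

Call round $t$ *regular* if $n_{x_{t+1}}(t)\ge t^{0.9}$. At most $|\mathcal X|(T^{0.9}+1)$ rounds up to $T$ are irregular, so regular rounds have density one. Under Algorithm 1, a regular round uses Step 2 and has $n_x\ge t^{0.9}$ for every $x$.

**Step 1: Crude localization.** Put $a_x=\eta_x(\theta^\star)$, $\Delta_x(\theta)=\eta_x(\theta)-a_x$ and $N_t=\sum_xn_x\Delta_x^2$. The log-likelihood ratio against $\theta^\star$ is

$$\ell_t(\theta)=\sum_x\Big(\xi_x\Delta_x-n_x\big[A(a_x+\Delta_x)-A(a_x)-A'(a_x)\Delta_x\big]\Big).\tag{4}$$

Since $A''$ is bounded above and away from zero on $J$,

$$-CN_t-C\log t\le\ell_t\le-cN_t+C\log t.$$

On the ball of radius $t^{-1/2}$ about $\theta^\star$ we have $N_t\le C$. Hence $\int e^{\ell_t}d\pi\in[t^{-C},t^C]$, and the complement of

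$$E_t=\{\theta:N_t(\theta)\le\log^2t\}$$

has negligible posterior mass. The posterior density is at least $t^{-C}$ on the same ball. As $L\ne0$, this gives $\operatorname{avg}(\pi_t)\ge t^{-C}$.

Let $\nu_t$ have density $d(\theta_1,\theta_2)/\operatorname{avg}(\pi_t)$ with respect to $\pi_t^{\otimes r}$, so that $G_t(x)=\mathbb E_{\nu_t}K_x$. The complement of $E_t^r$ is also negligible under $\nu_t$.

**Step 2: Concentration under the diameter-weighted rule.** Let $t$ be regular and put $\varepsilon_t=t^{-0.9}\log^2t$. On $E_t^r$ we have $K_{x_{t+1}}\le C\varepsilon_t$. Since $x_{t+1}$ maximizes $G_t$, it follows that $G_t(x)\le C\varepsilon_t$ for every $x$. Summing over $x$ gives

$$\mathbb E_{\nu_t}|\theta_1-\theta_2|^2\le C\varepsilon_t.$$

To transfer this bound to $\pi_t$, take any three points and write $d_{ij}=d(\theta_i,\theta_j)$ and $b_{ij}=|\theta_i-\theta_j|$. Then

$$d_{12}\,b_{13}^2\le2^{p+2}\sum_{i<j}d_{ij}\,b_{ij}^2.$$

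Indeed, this is clear if $d_{13}\ge2^{-p}d_{12}$. Otherwise $d_{23}\ge2^{-p}d_{12}$ by the triangle inequality for $d^{1/p}$, and one of $b_{12},b_{23}$ is at least $b_{13}/2$.

Take expectations over three independent posterior draws and divide by $\operatorname{avg}(\pi_t)$. With $\bar\theta_t$ the posterior mean, we obtain

$$\mathbb E_{\nu_t}|\theta_1-\bar\theta_t|^2+\operatorname{tr}\operatorname{Cov}(\pi_t)\le C\varepsilon_t\quad\text{on regular rounds}.\tag{5}$$

By martingale convergence, the posterior mean and covariance converge to those of $\theta^\star$ given the entire history. By (5), the limiting covariance is zero almost surely. After discarding a null set, we therefore have $\bar\theta_t\to\theta^\star$, and $\pi_t$ converges weakly to the point mass at $\theta^\star$ along all rounds.

**Step 3: Information grows in every direction.** Continue with the diameter-weighted rule, and let $F_t=\{x:n_x\ge t^{0.8}\}$. We claim that $\{\nabla\eta_x(\bar\theta_t)\}_{x\in F_t}$ spans $\mathbb R^D$ on all large regular rounds.

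Suppose instead that, on infinitely many regular rounds, some unit vector $u$ is orthogonal to these gradients. Let $B$ be the ball of radius $\rho=t^{-0.44}$ about $\bar\theta_t$. By (5) and Chebyshev's inequality, $\pi_t(B\cap E_t)\to1$.

For $\theta\in B\cap E_t$ and large $t$, the point $\theta+3\rho u$ lies in $\Theta$. Moving to it changes $\eta_x$ by an amount $\delta_x$ that is $O(\rho^2)$ for $x\in F_t$ and $O(\rho)$ otherwise. In both cases $\sqrt{n_x}|\delta_x|=O(t^{-0.04})$. By (4), $\ell_t$ changes by at most

$$C\sum_x\big(|\xi_x|+n_x|\Delta_x|+n_x|\delta_x|\big)|\delta_x|=O(t^{-0.04}\log t).$$

The prior density changes by a factor $1+o(1)$. Thus the translate of $B\cap E_t$ also has posterior mass tending to one. It is disjoint from $B$, which is a contradiction.

The gradients indexed by $F_t$ therefore span at $\theta^\star$ as well. There are finitely many subsets of $\mathcal X$, the counts are nondecreasing, and $[t/2,t]$ contains a regular round for large $t$. Hence there is a fixed neighborhood $V$ of $\theta^\star$ such that, for all large $t$,

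$$\Lambda_t\succeq ct^{0.8}I,\qquad N_t(\theta)\ge ct^{0.8}|\theta-\theta^\star|^2\ \text{ on }V,\qquad\pi_t(V)\to1.\tag{6}$$

For Algorithm 1, (6) holds directly with $V=\Theta$, because $n_x\ge(t/2)^{0.9}$ for all $x$ and large $t$.

Let $B_t$ be the ball of radius $t^{-0.39}$ about $\theta^\star$. For both rules, (6) gives $E_t\cap V\subseteq B_t$ for large $t$, and so $\pi_t(B_t)\to1$.

**Step 4: The local score.** Put $b=\sum_x\xi_x\nabla\eta_x(\theta^\star)$. For $\theta^\star+z\in B_t$, expanding (4) gives

$$\ell_t(\theta^\star+z)=b^\top z-\tfrac12z^\top\Lambda_tz+O\big(t|z|^3+\sqrt{t\log t}\,|z|^2\big).$$

The error is uniformly $o(1)$.

The bound on $\xi_x$ implies $b^\top\Lambda_t^{-1}b\le C\log t$, so $|\Lambda_t^{-1}b|\le Ct^{-0.4}\sqrt{\log t}$. The Gaussian with mean $m_t=\theta^\star+\Lambda_t^{-1}b$ and covariance $\Lambda_t^{-1}$ thus has negligible mass outside $B_t$. On $B_t$, the ratio of the posterior density to this Gaussian density tends uniformly to one.

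Define

$$g_t^\gamma(x)=f_x^\top\big(\Lambda_t^{-1}+\gamma W(\Lambda_t)\big)f_x,\qquad v_t=\max_xg_t^0(x).$$

Lemma 1 gives $0\preceq W(\Lambda_t)\preceq\Lambda_t^{-1}$, so $g_t^0\le g_t^\gamma\le(1+\gamma)g_t^0$. Since $\Lambda_t\preceq CtI$, both $\sqrt{v_t}$ and $R(\Lambda_t)^{1/p}$ are at least $ct^{-1/2}$.

Let $w_i=f_x^\top(\theta_i-m_t)$. Uniformly on $B_t^r$, and using $Q\mathbf 1=0$,

$$\psi(\theta_1)-\psi(\theta_2)=L(\theta_1-\theta_2)+O(t^{-0.78}),\qquad K_x=(1+o(1))\,\big|Q^{1/2}w+O(t^{-0.78})\big|^2.$$

Divide these by $R(\Lambda_t)^{1/p}$ and $v_t$, respectively. The remainders then vanish, while the leading terms have bounded moments of every order under the Gaussian. Up to vanishing normalized errors, we may therefore integrate the leading terms against the Gaussian over the whole space.

Rotate the $r$ centered draws by an orthogonal matrix whose first row is $(1,-1,0,\ldots,0)/\sqrt2$. The results are again independent $\mathcal N(0,\Lambda_t^{-1})$ vectors, and the weight $\|L(\theta_1-\theta_2)\|^p$ depends only on the first. In $w^\top Qw$, the cross terms have weighted mean zero. The first square has coefficient $q$, and the other squares have total coefficient $1-q$. Applying (1) to the first square yields

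$$\begin{aligned}
\mathbb E[d(\theta_1,\theta_2)\,;B_t^r]&=(1+o(1))\,R(\Lambda_t),\\
\mathbb E[d(\theta_1,\theta_2)K_x\,;B_t^r]&=R(\Lambda_t)\big(g_t^{pq}(x)+o(v_t)\big),\\
\mathbb E[K_x\,;B_t^r]&=g_t^0(x)+o(v_t).
\end{aligned}\tag{7}$$

**Step 5: Remote modes.** We claim that along regular rounds,

$$\operatorname{avg}(\pi_t)=(1+o(1))R(\Lambda_t),\qquad g_t^\gamma(x_{t+1})\ge(1-o(1))\max_xg_t^\gamma(x).\tag{8}$$

For Algorithm 1, the complement of $B_t$ has negligible mass. By (7), its score is $g_t^{\beta pq}(x)+o(v_t)$, and (8) follows.

For the diameter-weighted rule, (5) and Chebyshev's inequality show that the complement of $V^r$ has $\nu_t$-mass $O(\varepsilon_t)$. The same then holds for $B_t^r$. With (7), this proves the first part of (8).

Since $K\ge0$, we also get $G_t(x)\ge g_t^{pq}(x)-o(v_t)$ for every $x$. For the chosen point, $K_{x_{t+1}}\le C\varepsilon_t$ on $E_t^r$. The complement of $B_t^r$ therefore contributes only $O(\varepsilon_t^2)=o(1/t)=o(v_t)$ to $G_t(x_{t+1})$. Hence $G_t(x_{t+1})=g_t^{pq}(x_{t+1})+o(v_t)$, and maximality of $G_t(x_{t+1})$ proves the second part.

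**Step 6: Convergence of the design.** Let $f=f_{x_{t+1}}$ and $v=f^\top\Lambda_t^{-1}f$, which tends to zero by (6). Let $\tilde{\mathbb E}$ denote expectation over $Z\sim\mathcal N(0,\Lambda_t^{-1})$ reweighted in proportion to $\|LZ\|^p$. By (3),

$$R(\Lambda_{t+1})/R(\Lambda_t)=\sqrt{1+v}\ \tilde{\mathbb E}\,e^{-(f^\top Z)^2/2}.$$

Equation (1) gives $\tilde{\mathbb E}(f^\top Z)^2=v+pf^\top W(\Lambda_t)f$. Cauchy–Schwarz and (2) give $\tilde{\mathbb E}(f^\top Z)^4\le Cv^2$. Using $e^{-s}\le1-s+s^2/2$, we see that $\log\phi$ increases by at least $f^\top W(\Lambda_t)f-Cv^2$. Also, $\log\det$ increases by $\log(1+v)$. Thus

$$\Phi_\gamma(\Lambda_{t+1})-\Phi_\gamma(\Lambda_t)\ge(1-o(1))\,g_t^\gamma(x_{t+1}).$$

The function $\Psi=\exp(\Phi_\gamma/(D+\gamma))$ is a weighted geometric mean of $\det^{1/D}$ and $\phi$. It is therefore concave and homogeneous of degree one, which implies

$$\Psi(M_\gamma)\le\operatorname{tr}\big(\nabla\Psi(\Lambda_t)M_\gamma\big)\le\frac{\Psi(\Lambda_t)}{D+\gamma}\max_xg_t^\gamma(x).$$

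Combining the last two displays with (8) and $e^s\ge1+s$ gives, on regular rounds,

$$\Psi(\Lambda_{t+1})\ge\Psi(\Lambda_t)+(1-o(1))\Psi(M_\gamma).$$

On other rounds $\Psi$ does not decrease. Hence $\liminf_t\Psi(\Lambda_t/t)\ge\Psi(M_\gamma)$. Every limit point of $\Lambda_t/t$ is then nonsingular and maximizes $\Phi_\gamma$, so $\Lambda_t/t\to M_\gamma$.

Finally, (7) gives $\operatorname{avg}(\pi_t)\ge(1-o(1))(t\phi(M_\gamma))^{-p/2}$ along all rounds, and (8) gives asymptotic equality along regular rounds. The average diameter is positive at every finite time, so $T(\epsilon)\to\infty$. For each $\alpha>0$, the interval $[t,(1+\alpha)t]$ contains a regular round once $t$ is large. Together these facts give the stated limit for $T(\epsilon)$. ∎

### B.3 Proof of Theorem 2

First-order optimality of $M_\gamma$ says that, for all $M\in\mathcal M$,

$$\operatorname{tr}(M_\gamma^{-1}M)+\gamma\operatorname{tr}(W(M_\gamma)M)\le D+\gamma.\tag{9}$$

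Each trace is at least $\phi(M)/\phi(M_\gamma)$. For the first, use monotonicity and $M\preceq\operatorname{tr}(M_\gamma^{-1}M)M_\gamma$. For the second, use concavity and homogeneity. This proves the bound on $\phi^\star$.

The comparisons with $M_0$ are trivial when $\gamma=0$, so let $\gamma>0$. Let $\lambda_1\ge\cdots\ge\lambda_D$ be the eigenvalues of $M_0^{-1}M_\gamma$. Condition (9) for $M_0$, applied to $M=M_\gamma$, gives $\sum_i\lambda_i\le D$. Condition (9) for $M_\gamma$, applied to $M=M_0\succeq M_\gamma/\lambda_1$, gives

$$D+\gamma\ \ge\ \sum_i\frac1{\lambda_i}+\frac\gamma{\lambda_1}\ \ge\ \frac{1+\gamma}{\lambda_1}+\frac{(D-1)^2}{D-\lambda_1},$$

where the last step is Cauchy–Schwarz.

The right side is strictly convex in $\lambda_1\in(0,D)$. It equals $D+\gamma$ at $\lambda_1=1$ and at $\lambda_1=(1+\gamma)D/(D+\gamma)$, so $\lambda_1$ lies between these values. This proves the Loewner bound and hence the upper bound on $\phi(M_\gamma)/\phi(M_0)$. The lower bound holds because $\Phi_\gamma(M_\gamma)\ge\Phi_\gamma(M_0)$ while $\det M_\gamma\le\det M_0$.

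In the example, $M=\operatorname{diag}(w)$ for a probability vector $w$, and $\phi(M)\propto w_1$. Maximizing $\sum_i\log w_i+\gamma\log w_1$ gives $w_1=(1+\gamma)/(D+\gamma)$. Both equalities follow. ∎

### B.4 Proof of Theorem 3

Fix $t<T$, and let $\Sigma\preceq I$ be the posterior covariance. For a candidate $x$, put $v=x^\top\Sigma x$ and $\Sigma'=(\Sigma^{-1}+xx^\top)^{-1}$.

Rotate three posterior draws into their normalized sum and two contrasts $z,z'\sim\mathcal N(0,\Sigma)$. These three vectors are independent. The exponential in Proposition 1 equals $\exp(-\frac12\langle x,z\rangle^2-\frac12\langle x,z'\rangle^2)$. Therefore

$$s_t(x)=\frac e{\sqrt3}\cdot\frac{\mathbb E_x\,d(\theta_1,\theta_2)}{1+v},\tag{10}$$

where $\mathbb E_x$ gives both contrasts covariance $\Sigma'$ and leaves the sum unchanged.

Let $v_\perp=\operatorname{Var}_{\pi_t}(\langle x,\theta\rangle\mid\theta_S)$. Since $\Sigma\preceq I$, we have $v_\perp\le1-|x_S|^2$. Put $\delta=(v-v_\perp)/(1+v)\in[0,\frac12]$. After whitening by $\Sigma_{SS}$, the matrix $\Sigma'_{SS}$ is the identity except for one eigenvalue $1-\delta$. In particular,

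$$\iota:=\log\frac{\det\Sigma_{SS}}{\det\Sigma'_{SS}}=-\log(1-\delta)=\log\frac{1+v}{1+v_\perp}.$$

We first show that

$$\log\frac{\operatorname{avg}(\pi_t)}{\mathbb E_xd}\le4\iota\log\frac4\epsilon.\tag{11}$$

Both sides vanish if $\delta=0$. Otherwise, let $\mathcal L$ be the density of the original law of the three draws' $S$-coordinates with respect to their law under $\mathbb E_x$. After whitening, these laws differ in two independent scalar coordinates, whose variances are $1$ and $1-\delta$, respectively. For $j=3/(4\delta)\ge3/2$, a Gaussian integral gives

$$\mathbb E_x\mathcal L^j=\frac{(1-\delta)^j}{1-j\delta}\le4.$$

Since $0\le d\le1$, Hölder's inequality yields $\operatorname{avg}(\pi_t)\le4^{1/j}(\mathbb E_xd)^{1-1/j}$. Thus $(\operatorname{avg}(\pi_t)/\mathbb E_xd)^{j-1}\le4/\epsilon$. Now $j-1\ge1/(4\delta)$ and $\delta\le\iota$, which proves (11).

Because $t+k<D$, some unit vector $x^\circ$ is orthogonal to all earlier queries and to every $e_i$ with $i\in S$. Then $\Sigma x^\circ=x^\circ$, so this candidate has $v=1$ and $\delta=0$. The chosen query $x$ scores at least as well, so (10) and (11) give

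$$\log2\le\log(1+v)+4\iota\log(4/\epsilon)\le\log(2-|x_S|^2)+\iota\big(1+4\log(4/\epsilon)\big).$$

Since $\log(2-s)\le\log2-s/2$, we conclude that $|x_S|^2\le\ell\iota$.

Let $\Sigma_T$ be the final covariance. Put $P=(\Sigma_T^{-1})_{SS}=I_k+\sum_{t\le T}x_{t,S}x_{t,S}^\top$ and $a=\operatorname{tr}(P)/k$. We have $(\Sigma_T)_{SS}\succeq P^{-1}$. Summing the bound on $|x_S|^2$ over the rounds gives

$$k(a-1)\le-\ell\log\det(\Sigma_T)_{SS}\le\ell\log\det P\le\ell k\log a.$$

The function $a-1-\ell\log a$ is increasing for $a\ge\ell$, and it is positive at $2\ell\log\ell$ because $\ell>13$. Hence $a\le2\ell\log\ell$. The theorem follows from $\operatorname{tr}(\Sigma_T)_{SS}\ge\operatorname{tr}P^{-1}\ge k/a$. ∎

### B.5 Proof of Proposition 2

Suppose inductively that the first $n-1$ queries were $\pm e_1$, so that $\Sigma=\operatorname{diag}(1/n,1,\ldots,1)$. A candidate with squared first coordinate $a$ has $v=1-a+a/n$.

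For part 1, this query raises the target precision from $n$ to $n+b$, where $b=a/(2-a)\in[0,1]$. Moreover, $1+v=2(1+b/n)/(1+b)$. Let $g(s)=\Pr(|\zeta|>\sqrt{2s})$ for a standard normal $\zeta$. By (10), the score is proportional to

$$\frac{(1+b)\,g(n+b)}{1+b/n}.$$

The Mills ratio bound gives $(\log g)'\le-1$. The score is therefore strictly decreasing in $b$, and PDBAL chooses $a=1$. Finally, $\operatorname{avg}(\pi_T)=g(T+1)=e^{-(1+o(1))T}$.

For part 2, $K_x=1-e^{-\langle x,z\rangle^2/4}$ with $z\sim\mathcal N(0,\Sigma)$. The exponential has mean $(1+v/2)^{-1/2}$, and reweighting by it changes the covariance to $\Sigma-\Sigma xx^\top\Sigma/(2+v)$. Hence the contrast score is

$$1+(1+v/2)^{-1/2}\Big(\frac{\beta a}{n(2+v)}-1\Big).$$

The first factor of the product is positive and nondecreasing in $a$. The second is strictly increasing, and at $a=1$ it equals $\beta/(2n+1)-1$, which is positive for $n\le T$. The unique maximizer is $a=1$. ∎

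### B.6 Proof of Theorem 4

Let $\mathcal V$ be the span of the points queried infinitely often, and let $\Pi$ be the orthogonal projection onto it. By the strong law, the full history determines $\Pi\theta^\star$. Applying martingale convergence to each of the finitely many possible subspaces gives, almost surely,

$$\mathbb E_{\theta\sim\pi_t}|\Pi(\theta-\theta^\star)|^2\to0.\tag{12}$$

Write $P_a$ for the response distribution with natural parameter $a$, and put

$$\kappa(a)=e^{2H(P_a)}\sum_yP_a(y)^3.$$

For both families, $\kappa$ is real-analytic and tends to $1$ as $a\to-\infty$. By Jensen's inequality, it exceeds $1$ whenever $P_a$ is not uniform on its support. So $\kappa$ is nonconstant.

For linearly independent $x,x'$, the analytic function $\theta\mapsto\kappa(\langle x,\theta\rangle)-\kappa(\langle x',\theta\rangle)$ is therefore not identically zero. Almost surely, none of these finitely many functions vanishes at $\theta^\star$.

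Suppose $\mathcal V=\mathbb R^D$. The likelihood is log-concave, $\Theta$ is convex, and the prior density lies between positive constants. Thus $\pi_t$ is within a fixed factor of a log-concave probability measure, and (2) gives $\mathbb E\,d^2\le C\operatorname{avg}(\pi_t)^2$.

The factor multiplying $d$ in the definition of $s_t(x)$ is continuous on $\Theta^3$. By Cauchy–Schwarz and (12),

$$s_t(x)/\operatorname{avg}(\pi_t)\to\kappa(\langle x,\theta^\star\rangle)\quad\text{for every }x.$$

Of any two linearly independent points, one eventually has a strictly larger score and is never queried again. This contradicts $\mathcal V=\mathbb R^D$ and proves the first claim.

Under the additional condition, $L$ does not vanish on $\mathcal V^\perp$. Only finitely many queries lie outside $\mathcal V$. For large $t$, the posterior density on $\Theta$ is therefore a function of $\Pi\theta$ times a fixed function that lies between positive constants.

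Choose $\rho>0$ such that $\Theta$ contains the ball of radius $2\rho$ about $\theta^\star$. Whenever $|\Pi(\theta-\theta^\star)|\le\rho$, the conditional density of $(I-\Pi)(\theta-\theta^\star)$ given $\Pi\theta$ is at least a fixed $c>0$ on the $\rho$-ball of $\mathcal V^\perp$. For every vector $b$, convexity gives $\|b+Lw\|^p+\|b-Lw\|^p\ge2\|Lw\|^p$. Combining these facts with (12),

$$\liminf_t\operatorname{avg}(\pi_t)\ge c\int_{w\in\mathcal V^\perp,\ |w|\le\rho}\|Lw\|^p\,dw>0.\qquad\blacksquare$$
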